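# A $d^{1/3}$ barrier for the oscillating PDMP sampler and how to remove it: exact complexity exponents for i.i.d. targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The oscillating Piecewise Deterministic Markov Process (PDMP) sampler of Chevallier replaces the fixed steps of the leapfrog integrator by random ones. In experiments on Gaussian-tailed targets it scales roughly like Hamiltonian Monte Carlo. We ask what the randomness of the steps costs in high dimension. We consider smooth i.i.d. targets with bounded Hessian and exact event rates, and count events per unit of expected squared jump distance. With its default tuning, the sampler has complexity $d^{1/4+o(1)}$ if the target is exactly Gaussian and $d^{23/60+o(1)}$ otherwise, whatever the tails. For every non-Gaussian target, the best exponent over the sampler's two tuning parameters is exactly $1/3$. Finally, we modify the event rate so that the complexity is $d^{1/4+o(1)}$ for the whole class.

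## 1 Introduction

PDMP samplers, such as the Bouncy Particle Sampler and the Zig-Zag process, explore a target by deterministic motion interrupted by random events. On i.i.d. targets in dimension $d$, Chevallier [1] showed that the standard constructions need $\Omega(\sqrt d)$ events per sample. This compares poorly with the $d^{1/3}$ of the Metropolis-Adjusted Langevin Algorithm [2] and the $d^{1/4}$ of Hamiltonian Monte Carlo (HMC) [3].

The same paper proposes the *oscillating PDMP*, which alternates position and velocity updates at random times and then resamples a point of its path. Experiments with $d\le128$ gave exponents between $0.2$ and $0.3$ for Gaussian tails, and larger ones for other tails. This suggests that random steps are as good as fixed ones when the tails are Gaussian.

In this work, we ask whether the randomness of the steps has a cost of its own, and which targets pay it. We show that every non-Gaussian target in our class does. The complexity exponents are as follows.

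| Sampler | Target | Exponent |
|---|---|---|
| Default tuning of [1] | Gaussian | $1/4$ |
| Default tuning of [1] | non-Gaussian | $23/60$ |
| Best tuning | non-Gaussian | $1/3$ |
| Modified rate (Section 5) | all | $1/4$ |

Since $23/60<1/2$, the sampler does pass the $\sqrt d$ barrier in our measure of complexity, even for exponential tails. It matches HMC only on Gaussians.

The reason is that errors made in consecutive steps, which cancel for the leapfrog integrator, here add up to a random walk. A time can be resampled only if the accumulated error is small. For a Gaussian target this requires a return of the walk to the origin, which happens often. For any other target, the iterated integrals of the walk must return as well, which is rare.

Section 2 recalls the sampler and related work. Section 3 proves the lower bounds and Section 4 the matching upper bounds. Section 5 introduces the modified algorithm, and Section 6 discusses the results. Technical proofs are in Appendix A.

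## 2 Previous work

### 2.1 The oscillating PDMP

Let $\pi\propto e^{-U}$, $H(x,v)=U(x)+\frac12\|v\|^2$ and $\mu\propto e^{-H}$. An iteration starts from the current position $X_0$, a fresh standard Gaussian velocity $V_0$ and a uniform sign $\theta_0$. The state $Y_t=(X_t,V_t)$ follows $(\dot x,\dot v)=(v,0)$ when $\theta_t=1$, and $(\dot x,\dot v)=(0,-\nabla U(x))$ when $\theta_t=-1$. With $H_0=H(Y_0)$, the sign flips at rate
$$\lambda=\frac1{2\sigma}\big(\operatorname{sgn}(H-H_0)\,\dot H\big)_+ .$$
We call these events *switches*. Each is a local maximum or minimum of the energy. The process is also run backward, which amounts to running it forward from $(X_0,-V_0)$.

The path is kept on the *window* $[-\alpha T,(1-\alpha)T]$, with $\alpha$ uniform on $[0,1]$. The length $T$ is either fixed or set by the No-U-Turn rule. That rule grows the window until it contains switch times $a<b$ with $(X_b-X_a)\cdot V_a<0$ or $(X_b-X_a)\cdot V_b<0$.

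The *unrooted path* is the path in the window, with the location of time $0$ forgotten. Suppose $Y_0\sim\mu$. Given the unrooted path, that location has density proportional to $\nu(t)\mu(Y_t)$ times the likelihood of generating the path from $Y_t$ ([4]; [1, Section 2.3]). Here $\nu(t)$ is the distance from $t$ to the end where the U-turn occurred, and is constant if the length was fixed or reached a cap. By [1, Proposition 5], this density is
$$p(t)\propto\nu(t)\,e^{-H(Y_t)}\exp\Big(-\frac{|H_{\rm end}-H(Y_t)|+|H_{\rm start}-H(Y_t)|}{4\sigma}\Big)\mathbf 1\{H_{\min}<H(Y_t)<H_{\max}\}.\tag{1}$$
The energies $H_{\rm start}$ and $H_{\rm end}$ are taken at the ends of the window. Among the switches, $H_{\max}$ is the lowest local maximum and $H_{\min}$ the highest local minimum. The next state is $Y_{t^*}$ with $t^*\sim p$. The default tuning is $\sigma=\sqrt{d/2}$ with the No-U-Turn rule.

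### 2.2 Related scaling results

To our knowledge, no complexity bound has been proved for this sampler. Scaling limits of other PDMPs are surveyed in [5]. The Proximal Bouncy Particle Sampler [6], a different algorithm, reaches $d^{1/4}$ on strongly log-concave targets from a warm start.

Optimal scaling for Hamiltonian proposals [3, 7], including step sizes randomized between iterations [8], treats the energy error as a sum of independent terms. That approach fails here, because the steps depend on all coordinates and the final time is chosen after seeing the path. The exponent $1/3$ also appears in upper bounds for unadjusted HMC with a randomized integrator of order $3/2$ [9].

We borrow three ideas. The view of a splitting method as a control system is developed in [10]. From control theory we take Goh's change of variables [11] and Sussmann's quadratic obstruction [12]. From [3] we take the bound on a mean energy error by its second moment.

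## 3 Complexity lower bound for the oscillating PDMP

**Assumption 1 (Target).** $U(x)=\sum_{j=1}^du(x_j)$, where $u$ is smooth, $u^{(k)}$ is bounded for each $k\ge2$, and $\pi_1\propto e^{-u}$ has finite moments of all orders.

This covers the Gaussian, logistic regression and logistic targets of [1].

**Assumption 2 (Tuning).** $\sigma\asymp d^\beta$ with $0<\beta<1$, and $T_{\max}$ is a constant. Either $T=T_d\le T_{\max}$ is fixed, with $T_d\asymp d^{-\gamma}$ and $\gamma\geq 0$, or $T$ follows the No-U-Turn rule capped at $T_{\max}$. In the second case we set $T_d=T_{\max}$ and $\gamma=0$.

**Definition 1 (Complexity).** Let $Y_0\sim\mu$, and let $N$ be the number of switches in the window. Then
$$\mathcal C_d=\frac{1+\mathbb EN}{\mathrm{ESJD}},\qquad \mathrm{ESJD}=\frac1d\,\mathbb E\|X_{t^*}-X_0\|^2 .$$

Given the unrooted path, $X_0$ and $X_{t^*}$ are i.i.d. The chain is therefore reversible, with nonnegative lag-one correlations. By Jensen's inequality, the integrated autocorrelation time of a coordinate is at least $2\operatorname{Var}(\pi_1)/\mathrm{ESJD}$. Lower bounds on $\mathcal C_d$ thus also apply to the number of events per effective sample measured in [1].

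Three time scales will appear. With $I=\pi_1(u'^2)$, they are
$$h=2\sqrt{\frac{\sigma}{dI}},\qquad \tau_1=d^{1/6}\sigma^{-1/2},\qquad\tau_2=\tau_1^{3/5}.$$
The first is the typical step length. The others satisfy
$$h\tau_1\asymp d^{-1/3},\qquad h^{3/2}\tau_1^{3/2}=h^{3/2}\tau_2^{5/2}\asymp d^{-1/2}.\tag{2}$$

**Conventions.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\epsilon'>0$ we have $|A|\le d^{\epsilon'}B$ w.o.p., simultaneously for all times and indices involved. Constants $c,C$ do not depend on $d$. We state estimates for $0\le t\le T_1:=T_{\max}+2$, and negative times are symmetric.

Grönwall's inequality gives $\|Y_t\|+\|\dot Y_t\|\le C(\sqrt d+\|Y_0\|)$. Hence $N$ and the jump distance have polynomially bounded moments, and the complements of overwhelming events are negligible in expectations. Also, $\|Y_0\|^2\le Cd$ and $\|V_0\|^2\ge d/2$ w.o.p., so
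$$V_r\cdot V_{r'}\ge d/4\quad\text{for }|r|,|r'|\le c.\tag{3}$$
Since $X_b-X_a=\int_a^b\mathbf 1\{\theta_r=1\}V_r\,dr$, no U-turn occurs in $[-c,c]$. Under either rule, then, $T\ge cT_d$ w.o.p.

### 3.1 Preliminary results

All proofs for this subsection are in Appendix A.

Each pair $(x_j,v_j)\in\mathbb R^2$ follows the vector field $L+\theta_tM$, where
$$L=\tfrac12(v\partial_x-u'\partial_v),\qquad M=\tfrac12(v\partial_x+u'\partial_v).$$
Let $Z_t^\theta$, $\Phi_t$ and $\Gamma_a$ be the flows of $L+\theta_tM$, $L$ and $M$. They act on $\mathbb R^{2d}$ coordinatewise. Let $H_1=u+v^2/2$ and $\mu_1\propto e^{-H_1}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu_1)$. Put
$$g=MH_1=vu',\qquad q=-\tfrac14u'''v^3 .$$
For the standard Gaussian, $L^2g=-g$ and $q=0$. Non-Gaussian targets satisfy no such relation.

**Lemma 1 (Non-degeneracy).** If $\pi_1$ is not Gaussian, the functions $1,q,g,Lg,L^2g,\dots$ are linearly independent.

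Let $\mathcal P$ be the space of smooth functions on $\mathbb R^2$ whose derivatives of all orders $k\geq 0$ grow at most polynomially. A family in $\mathcal P$ is *bounded* if each derivative has a common polynomial bound over the family. Let $\hat\mu_t$ be the empirical measure of the $d$ pairs forming $Y_t$.

**Lemma 2 (Bounds valid for all switching times).**

(i) For a bounded family $\mathcal B$, we have $\sup_{f\in\mathcal B}|\hat\mu_0(f)-\mu_1(f)|\prec d^{-1/2}$.

(ii) We have $\sup_\Psi\,(H_0-H(\Psi Y_0))\prec1$. The supremum is over all $\Psi=\Gamma_a\circ Z^\theta_t$ with $|a|,t\le T_1$ and all piecewise constant $\theta:[0,T_1]\to\{\pm1\}$.

Write $(k*y)_t=\int_0^tk(t-r)y_r\,dr$ and define
$$y_t=\frac{\hat\mu_t(g)}I,\qquad s_t=\int_0^t\theta_r\,dr,\qquad Q_t=\int_0^ts_r^2\,dr,\qquad J_m(t)=\int_0^t\frac{(t-r)^m}{m!}\,y_r\,dr .$$
Note that $\dot H=dI\,\theta_ty_t$.

**Lemma 3 (Response of the empirical measure).** Let $f\in\mathcal P$ have $\mu_1(f)=0$, and set $k_f(r)=-\langle f\circ\Phi_r,Lg\rangle$. For any switching rule,
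$$\hat\mu_t(f)=\langle f,g\rangle s_t+(k_f*s)_t+\tfrac12\langle f,q\rangle Q_t+O(y_t^2+tQ_t)+O_\prec(d^{-1/2}).\tag{4}$$
There is a smooth function $\rho$, depending only on $u$, such that with $\tilde k=k+k*\rho$,
$$(k*s)_t=(\tilde k*y)_t+O(Q_t)+O_\prec(td^{-1/2}),\tag{5}$$
uniformly over kernels with $|k|\le1$.

Let $\mathcal R$ be the event that every switch in $[-T_1,T_1]$ occurs at an energy above $H_0+1$. Let $N_t$ count the switches in $[0,t]$.

**Lemma 4 (Oscillation).** We have $|y_t|+|s_t|\prec h$ and $\dot y_t=\theta_t+O_\prec(h)$. W.o.p., $H(Y_t)\le H(\Gamma_aY_t)$ whenever $y_t=0$ and $|a|\le c$. Moreover,
$$N_t\prec1+t/h,\qquad 1+\mathbb EN=d^{o(1)}(1+T_d/h),\qquad\mathbb P(\mathcal R^c)\le d^{o(1)}\tau_1^3 .$$

The graph of $y$ is thus a sequence of near-triangles. On $\mathcal R$ their signs alternate, and their signed areas form a random walk.

**Proposition 1 (Random walk of the errors).** Let $\beta>1/3$, and let $t_0<t_1<\cdots$ be the nonnegative zeros of $y$. There are a deterministic $\ell\asymp h$ and i.i.d. standard Laplace variables $\zeta_i$, independent of the path on $[0,t_0]$, with the following properties. Set
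$$R_n(\psi)=h^2\sum_{i=1}^n\zeta_i\,\psi((n-i)\ell).$$
On $\mathcal R$, for $0\le n'<n\le(T_{\max}+1)/\ell$:

(i) $t_0\prec h$ and $J_0(t_0)\prec h^2$. If $\theta_0y_0<0$, then $J_0(t_0)\prec1/d$.

(ii) $t_{2n}-t_{2n'}=(n-n')\ell+O_\prec(h\sqrt{n-n'})$, and $J_0$ varies by $O_\prec(h^2\sqrt{n-n'})$ on $[t_{2n'},t_{2n}]$.

(iii) For each fixed smooth $\psi$, $\ (\psi*y)_{t_{2n}}=J_0(t_0)\psi(n\ell)+R_n(\psi)+O_\prec(nh^3)$.

**Lemma 5 (Small balls).** Let $\psi_m(r)=r^m/m!+O(r^{m+1})$ for $0\le m\le k$, and let $Ch\le\tau\le\min(c,2n\ell)$. Then the vector
$$\big(h^{-3/2}\tau^{-m-1/2}R_n(\psi_m)\big)_{0\le m\le k}$$
has a density bounded by $C$. If also $n\ell\le2\tau$, the density is at least $c$ on the centred ball of radius $c$. The condition $\tau\le c$ is not needed when $\psi_m=r^m/m!$.

### 3.2 Main theorem

A resampled state has law $\mu$, so its empirical averages must be nearly correct. We bound the probability that the path visits such a state.

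Let $\pi_1$ be non-Gaussian and $\beta>1/3$. Fix
$$b=\tfrac14\min(3\beta-1,1-\beta),\qquad K_0=\lceil6/b\rceil,\qquad\delta=\frac b{4K_0+4},\qquad K=\lceil1/\delta\rceil .$$
Since $L$ is antisymmetric, $k_f^{(j)}(0)=(-1)^{j+1}\langle f,L^{j+1}g\rangle$. The derivatives of $\tilde k_f$ at $0$ are obtained from those of $k_f$ by a triangular map with unit diagonal. Lemma 1 therefore provides $f_*,f_0,\dots,f_{K_0}\in\mathcal P$, all orthogonal to $1$ and $g$, with
$$\langle f_*,q\rangle=2,\qquad k_{f_*}(r)=O(r^{K+1}),\qquad\psi_m(r):=\tilde k_{f_m}(r)=\frac{r^m}{m!}+O(r^{K+1}).$$
By (4) and (5),
$$\hat\mu_t(f_m)=(\psi_m*y)_t+O(y_t^2+Q_t)+O_\prec(d^{-1/2}).\tag{6}$$

Let $\mathcal F$ consist of $g$, these functions, and their images under $v\mapsto-v$. Fix a small $\epsilon\in(0,b/8]$ and put $\eta=d^{-1/2+\epsilon}$. A time $t$ is *typical* if $|\hat\mu_t(f)|\le\eta$ for all $f\in\mathcal F$. By Lemma 2(i), any random time $t$ with $Y_t\sim\mu$ is typical w.o.p.

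**Proposition 2 (Typical times are rare).**

(a) The probability that $\mathcal R$ holds and $[d^{-\delta},T_{\max}]$ contains a typical time is at most $1/d$ for large $d$.

(b) W.o.p., every typical $t\in[0,d^{-\delta}]$ satisfies $|J_m(t)|\le C\eta$ for $m=0,1,2$, and $t\min(t,h)^2\le d^\epsilon\eta$.

(c) Let $\beta<2/3$ and $\tau\ge\tau_1$. The probability that $\mathcal R$ holds and $[\tau,2\tau]$ contains a typical time $t\le d^{-\delta}$ is at most
$$d^{10\epsilon}\,\frac{\tau_1}\tau\,\min\Big(1,\big(\tau_2/\tau\big)^{5/2}\Big).$$

*Proof.* (a) Let such a time $t$ lie in $[t_{2n-2},t_{2n}]$. We have $Q_t\prec h^2$, $t_{2n}-t\prec h$ and $\frac d{dt}(\psi_m*y)\prec h$. By (6) and Proposition 1(iii), each $R_n(\psi_m)$ lies within $d^{2\epsilon}(d^{-1/2}+h^2)\le Cd^{2\epsilon-b}h^{3/2}$ of a point independent of the $\zeta_i$. By Lemma 5 with $\tau=d^{-\delta}$, this has probability at most
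$$C\prod_{m=0}^{K_0}d^{2\epsilon-b+\delta(m+1/2)}\le Cd^{-3}.$$
Sum over the $O(1/h)$ values of $n$.

(b) On $[0,d^{-\delta}]$ we have $r^{K+1}\le1/d$. Applying (4) to $f_*$ gives $(1-Ct)Q_t\le C\eta$, and then (6) bounds $J_m(t)$.

The function $s$ has slope $\pm1$, so a linear piece of length $l$ contributes at least $l^3/12$ to $Q_t$. By convexity, $t^3\le12(N_t+1)^2Q_t$. Now use $N_t\prec1+t/h$.

(c) Here $\tau_1/h$ is of the order of a positive power of $d$. By (b) we may assume $\tau h^2\le d^\epsilon\eta$. Given a typical $t$, let $n$ be the first multiple of $\lceil\tau_1/\ell\rceil$ with $t_{2n}\ge t$. By Proposition 1(ii), w.o.p. $t_{2n}-t\le2\tau_1$ and $\tau/2\le n\ell\le5\tau$. So $n$ takes $O(\tau/\tau_1)$ values.

On $[t,t_{2n}]$, the function $J_0$ varies by $O_\prec(h^{3/2}\tau_1^{1/2})=O_\prec(d^{-1/2}/\tau_1)$. Since $J_1'=J_0$ and $J_2'=J_1$, part (b) gives
$$J_0(t_{2n})\prec\eta/\tau_1,\qquad J_1(t_{2n})\prec\eta,\qquad J_2(t_{2n})\prec\eta .$$
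The error in Proposition 1(iii) is $O_\prec(d^\epsilon\eta)$. Hence $(R_n(1),R_n(r),R_n(r^2/2))$ lies in a box with half-sides $d^{3\epsilon-1/2}(1/\tau_1,1,1)$, whose centre is independent of the $\zeta_i$.

Apply Lemma 5 with two and with three coordinates, and use (2). The probability of this box is at most
$$Cd^{9\epsilon}\Big(\frac{\tau_1}\tau\Big)^{1/2}\Big(\frac{\tau_1}\tau\Big)^{3/2}\min\Big(1,\big(\tau_2/\tau\big)^{5/2}\Big).$$
Sum over $n$. ∎

**Theorem 1 (The $d^{1/3}$ barrier).** Under Assumptions 1 and 2, if $\pi_1$ is not Gaussian, then
$$\mathcal C_d\ge d^{1/3-o(1)} .$$
If moreover $1/3<\beta<2/3$ and $T_d\ge\tau_1$, then
$$\mathrm{ESJD}\le d^{o(1)}\,\tau_1\min(T_d,\tau_2).\tag{7}$$
Both bounds hold for every rule that chooses $t^*$ in the window with $Y_{t^*}\sim\mu$, including Metropolis steps targeting (1).

*Proof.* Up to a negligible term, $\mathrm{ESJD}\le C\,\mathbb E[t^{*2}]$. If $T_d\le C\tau_1$, which includes all $\beta\le1/3$, then Lemma 4 and (2) give
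$$\mathcal C_d\ge \frac{d^{-o(1)}}{hT_d}\ge d^{1/3-o(1)}.$$

Otherwise, we use that $t^*$ is typical w.o.p. The event $\mathcal R^c$ and the event in Proposition 2(a) contribute at most $T_d^2(d^{o(1)}\tau_1^3+2/d)$ to $\mathbb E[t^{*2}]$.

If $\beta\ge2/3$, this contribution is at most $d^{-1/2+o(1)}$. Since $h\ge cd^{-1/6}$, Proposition 2(b) gives $|t^*|\le Cd^{-1/6+2\epsilon}$ outside these events. Hence $\mathrm{ESJD}\le Cd^{-1/3+4\epsilon}$, which suffices because $\epsilon$ is arbitrary.

If $\beta<2/3$, multiply the bound in Proposition 2(c) by $4\tau^2$ and sum over $\tau=2^j\tau_1\le T_d$, in both directions of time. The sum is at most $Cd^{10\epsilon}\tau_1\min(T_d,\tau_2)$. This dominates the contribution above, and also the contribution $\tau_1^2$ of $|t^*|\le\tau_1$. This proves (7), and then $\mathcal C_d\ge d^{-o(1)}/(h\tau_1)=d^{1/3-o(1)}$. ∎

## 4 Matching upper bounds

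We now show that (7) is sharp. The first step is a converse to Proposition 2(b): when the accumulated error is small, the energy comes back down to its initial value.

**Proposition 3 (Energy at a zero of $y$).** Let
$$\omega_t=|J_0(t)|+|J_1(t)|+\int_0^t|J_1(r)|\,dr+t(h^2+d^{-1/2}).$$
At the zeros of $y$,
$$\big(H(Y_t)-H_0\big)_+\prec\sqrt d\,\omega_t+d\,\omega_t^2,\tag{8}$$
and $\hat\mu_t(f)\prec\omega_t+d^{-1/2}$ for each $f\in\mathcal P$ orthogonal to $1$ and $g$.

If $u=x^2/2$, then (8) holds with both $J_1$ terms deleted from $\omega_t$. In that case also $\hat\mu_t(Lg)=-J_0(t)+O_\prec(h^2+d^{-1/2})$ for all $t$.

*Proof.* See Appendix A. ∎

The second step avoids estimating the normalizing constant of (1).

**Lemma 6 (Weight of the starting time).** Let the set of times $\mathcal T$ and the event $\mathcal E$ be determined by the unrooted path, and let $|\mathcal T|$ be the Lebesgue measure of $\mathcal T$. For $a>0$,
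$$\mathbb P\big(\mathcal E,\ 0\in\mathcal T,\ p(0)|\mathcal T|\le a\big)\le a\,\mathbb P(\mathcal E).$$

*Proof.* Given the unrooted path, the starting time has density $p$, and $\int_{\mathcal T}p(t)\mathbf 1\{p(t)|\mathcal T|\le a\}\,dt\le a$. ∎

**Theorem 2 (Exact exponents).** Suppose Assumptions 1 and 2 hold with $1/3<\beta\le1/2$.

(i) If $\pi_1$ is not Gaussian and $0\le\gamma<(3\beta-1)/6$, then
$$\mathcal C_d=d^{\frac13+\max\left(0,\ \frac{3\beta-1}{10}-\gamma\right)+o(1)} .$$

(ii) If $\pi_1$ is Gaussian and $\gamma=0$, then $\mathcal C_d=d^{(1-\beta)/2+o(1)}$.

The default tuning has $\beta=1/2$ and $\gamma=0$, which gives the exponents $23/60$ and $1/4$. The barrier of Theorem 1 is attained at $\beta=1/2$, $\gamma=1/20$. With the No-U-Turn rule it is approached as $\beta\downarrow1/3$.

*Proof.* (i) By Lemma 4, (2) and (7), it suffices to prove the reverse of (7). Note that $h^2\le Cd^{-1/2}$. Set
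$$\tau=d^{-\epsilon}\min(T_d,\tau_2),\qquad\Lambda=d^{-1/2}h^{-2}\sqrt{\tau_1/h}\asymp\tau_1^2/h,$$
with $\epsilon$ small enough that $\tau\ge4\tau_1$. Let $\mathcal T$ be the set of typical times in the window.

Let $G$ count the indices $n$ such that
$$\tau\le n\ell\le2\tau,\qquad|R_n(1)|\le d^{-1/2-\epsilon},\qquad|R_n(r)|\le d^{-1/2-\epsilon}.$$
The event $\mathcal A=\{\theta_0y_0<0,\ 1/3\le\alpha\le2/3\}$ is independent of $G$, and has probability at least $1/7$ for large $d$. Lemma 5 gives
$$\mathbb E[G\mathbf 1_{\mathcal A}]\ge c\,\frac\tau h\,\frac{d^{-1-2\epsilon}}{h^3\tau^2}\ge c\,d^{-2\epsilon}\Lambda\,\frac{\tau_1}\tau .\tag{9}$$

*Step 1: each counted index carries weight.* We work on $\mathcal A\cap\mathcal R$, w.o.p. Let $n$ be counted and put $t=t_{2n}$. Proposition 1 gives $|J_0(t)|+|J_1(t)|\prec d^{-1/2-\epsilon}$. It also gives $\int_0^t|J_1|\prec h^{3/2}\tau^{5/2}\le Cd^{-1/2-\epsilon}$. Thus $\omega_t\prec d^{-1/2-\epsilon}$. By Proposition 3, $t$ is typical and $H(Y_t)\le H_0+1/2$.

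Since $|\dot H|=dI|y|$ and $|\dot y|\le2$, we have $H\le H_0+1$ on an interval of length $cd^{-1/2}$ around $t$. These intervals are disjoint, because switches of higher energy separate them. On them the indicator in (1) equals one and $\nu\ge\nu(0)/2$, so $p\ge c\,p(0)$.

At a time $t'$ in such an interval, (3) gives $(X_{t'}-X_0)\cdot V_0\ge d(t'+s_{t'})/8$. Hence $\|X_{t'}-X_0\|^2\ge cd\tau^2$, and
$$\frac1d\int\|X_t-X_0\|^2p(t)\,dt\ge c\,\tau^2d^{-1/2}\,G\,p(0).\tag{10}$$

*Step 2: there are few typical times.* The pair $(R_n(1),R_n(r))$ is a Markov chain, since $R_{n+1}(r)=R_n(r)+\ell R_n(1)$. Let $\bar G\ge G$ be its number of visits to $[-d^\epsilon\eta,d^\epsilon\eta]^2$. By Lemma 5, from any starting point the expected number of visits is at most
$$C+Cd^{4\epsilon}\sum_{j\ge1}\frac{d^{-1/2}}{h^2\sqrt j}\min\Big(1,\Big(\frac{\tau_1}{hj}\Big)^{3/2}\Big)\le Cd^{4\epsilon}\Lambda .$$
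Markov's inequality and the strong Markov property give a geometric tail on this scale. So $\bar G\le d^{5\epsilon}\Lambda$ w.o.p.

On $\mathcal R$, by Propositions 1 and 2(b), w.o.p. every typical $t\in[t_0,d^{-\delta}]$ lies in an interval $[t_{2n-2},t_{2n}]$ with $n$ counted by $\bar G$. Each such interval, and also $[0,t_0]$, contains time at most $C\eta$ with $|y|\le\eta/I$. Therefore, outside an event of probability $\mathbb P(\mathcal R^c)+3/d$,
$$|\mathcal T|\le d^{7\epsilon}\Lambda\,d^{-1/2}.\tag{11}$$

*Step 3: conclusion.* Let $\mathcal E$ be the event that $\mathcal T$ has diameter at least $\tau/2$. It forces a typical time with $|t|\ge\tau/4$. Proposition 2 and Lemma 4 then give $\mathbb P(\mathcal E)\le Cd^{10\epsilon}\tau_1/\tau$.

Discard $\mathcal R^c$, the exceptional events of Steps 1 and 2, and the event in Lemma 6 with $a=d^{-18\epsilon}$. For small $\epsilon$, their total probability is at most $Cd^{-8\epsilon}\tau_1/\tau$. Since $G\le d^{5\epsilon}\Lambda$ w.o.p., inequality (9) remains true on what is left, with a smaller $c$.

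By Step 1, on what is left of $\mathcal A\cap\{G\ge1\}$, w.o.p. both $\mathcal E$ and $0\in\mathcal T$ hold. Hence $p(0)>d^{-18\epsilon}/|\mathcal T|$ there. Combining (9), (10) and (11),
$$\mathrm{ESJD}\ge c\,d^{-27\epsilon}\tau\tau_1 .$$
Since $\epsilon$ is arbitrary, (i) follows.

(ii) By translation and scale invariance [1, Proposition 4], take $u=x^2/2$. Repeat the argument with
$$\mathcal F=\{g,Lg\},\qquad\tau=d^{-\epsilon},\qquad\Lambda=d^{-1/2}h^{-5/2},$$
and with $\mathcal E$ the whole space. Drop the conditions on $R_n(r)$, and let $\bar G$ count only $n\le(T_{\max}+1)/\ell$.

Lemma 5 now gives $\mathbb E[G\mathbf 1_{\mathcal A}]\ge cd^{-2\epsilon}\Lambda$, and $\bar G\le d^{5\epsilon}\Lambda$ w.o.p. as before. The Gaussian case of Proposition 3 yields (10). It also shows that $J_0\prec\eta$ at all typical times, which yields (11). Step 3 gives $\mathrm{ESJD}\ge cd^{-29\epsilon}$. Since $\mathrm{ESJD}\le C$, Lemma 4 completes the proof. ∎

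**Remark 1.** With the default tuning on a non-Gaussian target, the window has length of order one. Yet Proposition 2 shows that $|t^*|\le d^{-1/12+o(1)}$ with probability tending to one. The ESJD comes from rare moves of duration $d^{-1/20+o(1)}$.

## 5 A PDMP algorithm removing the $d^{1/3}$ barrier

The random walk arises because each oscillation draws its own height. We instead draw one height for the whole path, as an auxiliary level in the manner of slice sampling [13].

> **Algorithm 1 (Oscillating PDMP with a shared ceiling).**
>
> 1. Draw $V_0$, $\theta_0$ and $\alpha$ as before. Draw $\chi$ uniformly on $[1,2]$ and set $H_c=H_0+\chi\sigma$.
> 2. Simulate the two flows with switching rate $\lambda=(\dot H)_+\mathbf 1\{H>H_c\}$, forward and backward, until the capped No-U-Turn rule stops.
> 3. Draw $t^*$ from $p(t)\propto\nu(t)\,e^{-H(Y_t)}\,\mathbf 1\{\sigma\le H_c-H(Y_t)\le2\sigma\}$ and return $X_{t^*}$.

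The rate depends on the state only through $H$ and $\dot H$, and is homogeneous in $\dot H$. The algorithm therefore keeps the scale invariance of the original.

**Theorem 3 (Complexity with a shared ceiling).** Algorithm 1 leaves $\pi$ invariant. Under Assumption 1, with $\sigma\asymp\sqrt d$, it has $\mathcal C_d=d^{1/4+o(1)}$.

*Proof.* The pair $(Y_0,H_c)$ has density proportional to $e^{-H}\mathbf 1\{\sigma\le H_c-H\le2\sigma\}$. Fix $H_c$ and an unrooted path, and start it from any point below the ceiling. Each switch contributes a factor $|\dot H|$ to the likelihood. The integrated rate is half the sum of the total variation of $(H-H_c)_+$ and its two end values. Neither depends on the starting point. So $p$ is the conditional density of the starting time. This proves invariance, and Lemma 6 applies.

Now $h\asymp d^{-1/4}$. No switch occurs while $H$ decreases. By Lemma 2(ii), each ascent of $H$ gains at most $2\sigma+O_\prec(1)$. The proof of Lemma 4 therefore gives its first two sentences unchanged. Hence Proposition 3 holds, and the gaps between switches are $O_\prec(h)$. In particular, $\mathcal C_d\ge d^{1/4-o(1)}$.

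Between consecutive zeros $t_{j-1},t_j$ of $y$ there is exactly one switch. Let $a_j$ be the value of $|y|$ there. We show by induction that w.o.p. $H(Y_{t_k})\le H_0+\sigma/2$ for all $t_k\le T_1$.

Assume this for $j<k$. For $1\le j\le k$, the switch then occurs at energy $H_c+O_\prec(1)$, and $a_j\ge ch$. Thus $k\le Ct_k/h$. For $1\le j<k$, the descent to $t_j$ and the ascent from $t_j$ change the energy by
$$\tfrac12dIa_j^2\,(1+O_\prec(h))\qquad\text{and}\qquad\tfrac12dIa_{j+1}^2\,(1+O_\prec(h)).$$
These amounts differ by $O_\prec(1)$. So consecutive signed areas $\pm a_j^2(1+O_\prec(h))$ cancel up to $O_\prec(h^3)$. Hence $J_0\prec h^2$ on $[0,t_k]$, and
$$J_0(t_{2n})=J_0(t_0)+O_\prec(t_{2n}h^2)\qquad(2n\le k).\tag{12}$$
By (8), $H(Y_{t_k})\le H_0+O_\prec(1)$, with a bound that does not depend on $k$. This closes the induction. It also shows that $N\le C/h$ w.o.p.

Let $\tau=d^{-\epsilon}$, and work on $\mathcal A\cap\{5/4\le\chi\le7/4\}$, which has probability at least $1/14$. There $J_0(t_0)\prec1/d$. W.o.p., at least $d^{-\epsilon}\tau/h$ zeros $t_{2n}$ lie in $[\tau,2\tau]$, and by (12) each has $\omega_{t_{2n}}\prec d^{-1/2-\epsilon}$. Near them, the indicator in $p$ equals one by (8) and Lemma 2(ii). So (10) holds with $G\ge d^{-\epsilon}\tau/h$.

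Take $\mathcal F=\{g\}$, so that $|\mathcal T|\le C\eta/h$. Lemma 6 with $a=1/100$ gives $p(0)\ge ch/\eta$ outside an event of probability $1/100+o(1)$. Therefore $\mathrm{ESJD}\ge cd^{-5\epsilon}$, and $\epsilon$ is arbitrary. ∎

## 6 Discussion

Within Assumption 1, the complexity exponent of the default sampler depends only on whether the target is exactly Gaussian. The event exponents measured in [1] for the Gaussian, logistic regression and logistic targets are $0.22$, $0.24$ and $0.43$. The exponents of $\mathcal C_d$ are $0.25$, $0.383\ldots$ and $0.383\ldots$. Our lower bounds apply to effective sample size, so with exact rates the logistic regression exponent cannot stay in $[0.2,0.3]$. That potential has $1\le u''\le5/4$, and we suspect that it is too close to quadratic for the difference to show at $d\le128$.

The analysis has three limits. It concerns exact rates, and does not cover the numerical approximation used in [1] or its gradient cost. The upper bounds concern the jump distance at stationarity, and are not mixing time bounds. Potentials with unbounded Hessian, such as the quartic target of [1], are excluded. It would be useful to test Algorithm 1 on such targets, where local adaptation matters most.

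## Appendix A: Deferred proofs

The flows $Z^\theta_t$, $\Phi_t$ and $\Gamma_a$ preserve volume. By Grönwall's inequality, they and their inverses have linear growth and bounded derivatives of each positive order, uniformly in $\theta$ over bounded times. Composition with them therefore preserves bounded families. In identities between functions on $\mathbb R^2$, $O(a)$ denotes $a$ times a member of a bounded family.

### A.1 Proof of Lemma 1

Since $u''$ is bounded and $\pi_1$ is not Gaussian, $u$ is not a polynomial. The function $L^mg$ is a polynomial in $v$ with leading term $2^{-m}u^{(m+1)}v^{m+1}\not\equiv0$. So $1,g,Lg,\dots$ are independent.

Suppose $q$ lies in their span. Degree and parity in $v$ force $q=ag+a'L^2g$. Since $L^2g=\frac14u'''v^3-u'u''v$, we get $a'=-1$ and $u'(u''+a)=0$. The continuous function $u''$ then takes values in $\{0,-a\}$ on a dense set, so it is constant. This is a contradiction. ∎

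### A.2 Proof of Lemma 2

Fix $\epsilon'>0$. For any $a>0$, w.o.p. all coordinate pairs of $Y_0$ lie in the square $[-d^a,d^a]^2$, whose complement contributes negligibly to $\mu_1(f)$.

The unit ball of $C^k([0,1]^2)$ has a uniform $r$-net of log-cardinality $O(r^{-2/k})$ [14]. Take $k$ large and then $a$ small. On the square, a bounded family is then bounded by $d^{\epsilon'}$, and contains a $1/d$-net with at most $\exp(d^{\epsilon'})$ elements. Hoeffding's inequality at level $d^{-1/2+2\epsilon'}$ and a union bound give (i).

For (ii), take such a net for the family $\{H_1\circ\Psi\}$. For fixed $\Psi$, volume preservation gives $\mathbb E\,e^{H_0-H(\Psi Y_0)}=1$. So the energy drops by more than $d^{2\epsilon'}$ with probability at most $\exp(-d^{2\epsilon'})$. Take a union bound, noting that passing to the net changes $H$ by at most $1$. ∎

### A.3 Proof of Lemma 3

Let $W_t=\Gamma_{-s_t}\circ Z_t^\theta$, $B=ML-LM$ and $f_r=f\circ\Phi_{t-r}$. Differentiating gives
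$$\frac d{dr}(f_r\circ W_r)=\big((L_{s_r}-L)f_r\big)\circ W_r,$$
where
$$L_sf:=\big(L(f\circ\Gamma_{-s})\big)\circ\Gamma_s=Lf+sBf+\tfrac12s^2[M,B]f+O(|s|^3).$$
Integrating first gives $f\circ W_t=f\circ\Phi_t+O(\int_0^t|s|)$, uniformly over bounded families. Insert this estimate back into the integral. Since $|s_r|\le t$ and $(\int_0^t|s|)^2\le tQ_t$, we obtain
$$f\circ W_t=f\circ\Phi_t+\int_0^ts_r\,(Bf_r)\circ\Phi_r\,dr+\tfrac12Q_t[M,B]f+O(tQ_t).\tag{13}$$
Similarly,
$$f\circ Z_t^\theta=f\circ W_t+s_t\,(Mf)\circ\Phi_t+O(s_t^2+tQ_t).$$

A divergence-free field $D$ with coefficients in $\mathcal P$ satisfies $\mu_1(Df)=\langle f,DH_1\rangle$. Direct computation gives $LMg=MLg=\frac14u'''v^3$. Hence $BH_1=-Lg$ and $[M,B]H_1=LMg-2MLg=q$.

Integrate the two expansions against $\mu_1$, which $\Phi$ preserves. Then apply Lemma 2(i) to the bounded family $\{f\circ Z_t^\theta\}$. This gives (4) with $s_t^2$ in place of $y_t^2$.

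Next, $I\dot y_t=\hat\mu_t(Lg+\theta_tMg)$, where $\mu_1(Lg)=0$ and $\mu_1(Mg)=I$. The first-order estimate gives
$$\dot y_t=\theta_t+O\Big(|s_t|+\int_0^t|s|\Big)+O_\prec(d^{-1/2}),\qquad y_t=s_t+O\Big(\int_0^t|s|\Big)+O_\prec(d^{-1/2}).\tag{14}$$
Thus $s_t^2\le C(y_t^2+tQ_t)+O_\prec(1/d)$, and (4) follows.

Finally, take $f=g$ and $\kappa=k_g/I$. We get $y=s+\kappa*s+e$, with $|e_t|\le C(s_t^2+Q_t)+O_\prec(d^{-1/2})$. Let $\rho$ be the smooth solution of the Volterra equation $\rho+\kappa+\rho*\kappa=0$. Then $\tilde k+\tilde k*\kappa=k$, so $k*s=\tilde k*(y-e)$. This gives (5). ∎

### A.4 Proof of Lemma 4

Stop the process when $|y|$ reaches a small constant $c_1$. By (14) and Grönwall's inequality, w.o.p. $|s|\le Cc_1$ and $\theta\dot y\in[1/2,2]$ up to that time.

The function $a\mapsto H(\Gamma_aY_t)$ has derivative $dIy_t$ at $0$. For $|a|\le c_1$, its second derivative $d\,\hat\mu_t((Mg)\circ\Gamma_a)$ lies in $[dI/2,2dI]$. This gives the claim at zeros of $y$. Taking $a=-y_t/2$ and using Lemma 2(ii) also gives
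$$H(Y_t)-H_0\ge\tfrac14dIy_t^2-O_\prec(1).\tag{15}$$

The integrals of $\lambda$ between switches are independent unit exponentials. As $\lambda\le Cd$, w.o.p. at most $d^2$ of them are used. They are therefore all $O_\prec(1)$.

Suppose that $|y|$ is increasing at time $t$ and that $H(Y_t)>H_0$. Let $t'$ be the last earlier time at which $y=0$ or $H\le H_0$. On $(t',t)$ a switch can only turn an ascent into a descent, so there is none. By (15), $y_{t'}^2\prec1/d$. Moreover,
$$\tfrac14dI(y_t^2-y_{t'}^2)\le H(Y_t)-H(Y_{t'})=2\sigma\int_{t'}^t\lambda\prec\sigma .$$
Times with $H\le H_0$ are covered directly by (15). Hence $y\prec h$, and w.o.p. the process is never stopped. Then (14) gives the claims on $s$ and $\dot y$.

Now $\lambda\prec dh/\sigma\asymp1/h$, so $N_t\prec1+t/h$. Since $|\dot s|=1$ and $s\prec h$, the gaps between switches are $O_\prec(h)$. Together with $cT_d\le T\le T_d$, these bounds give the estimate of $\mathbb EN$.

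Finally, $\mathbb P(\mathcal R^c)\le2\,\mathbb E\int_0^{T_1}\lambda\,\mathbf 1\{H\le H_0+1\}\,dt$. Where $H\le H_0+1$, (15) gives $y\prec d^{-1/2}$, so $\lambda\prec\sqrt d/\sigma$. The time spent there is $O_\prec(d^{-1/2})$ per gap, and there are $O_\prec(1/h)$ gaps. The integral is thus $O_\prec(1/(h\sigma))$, and $1/(h\sigma)\asymp\tau_1^3$. ∎

### A.5 Proof of Proposition 1

Starting from the first zero $t_0$, let $e_k$ be the first switch after $t_{k-1}$, and $t_k$ the first zero after $e_k$. By the strong Markov property, the variables $\xi_k=\int_{t_{k-1}}^{e_k}\lambda$ are i.i.d. unit exponentials, independent of the path on $[0,t_0]$. If one of these times is infinite, we use the unspent exponential clocks instead. Put
$$\zeta_i=\theta_{t_0}(\xi_{2i-1}-\xi_{2i}),\qquad\ell_i=2h\big(\sqrt{\xi_{2i-1}}+\sqrt{\xi_{2i}}\big),\qquad\ell=\mathbb E\,\ell_1 .$$

On $\mathcal R$, no switch occurs during a descent of $H$. So w.o.p. the $t_k$ are all the zeros, each excursion of $y$ contains one switch, and the excursions alternate in sign. The interval $[0,t_0]$ contains at most one switch, and none if $\theta_0y_0<0$. With $y_0\prec d^{-1/2}$, this proves (i).

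Let $a_k=|y_{e_k}|$. The energy gained on $[t_{k-1},e_k]$ is $\frac12dIa_k^2(1+O_\prec(h))$. It also equals $2\sigma\xi_k+(H_0-H(Y_{t_{k-1}}))_+$, whose last term is $O_\prec(1)$ by Lemma 2(ii). Since $1/d\le Ch^3$, we get $a_k^2=h^2\xi_k+O_\prec(h^3)$.

The $k$th excursion therefore has area $h^2\xi_k+O_\prec(h^3)$ and duration $2h\sqrt{\xi_k}+O_\prec(h^{3/2})$. As $n\le C/h$, moment bounds for sums of independent variables give (ii).

For (iii), let $S_i=J_0(t_0)+h^2(\zeta_1+\dots+\zeta_i)$. Then $S_i\prec h^2\sqrt n$ for $i\le n$. Also $J_0(t_{2n})=S_n+O_\prec(nh^3)$, and $J_0=S_{i-1}+O_\prec(h^2)$ on $[t_{2i-2},t_{2i}]$. This interval has length $\ell_i+O_\prec(h^{3/2})$, and on it $t_{2n}-r=(n-i)\ell+O_\prec(h^{1/2})$. Using $\psi*y=\psi(0)J_0+\psi'*J_0$, we obtain
$$(\psi*y)_{t_{2n}}=\psi(0)S_n+\sum_{i=1}^nS_{i-1}\,\ell_i\,\psi'((n-i)\ell)+O_\prec(nh^3+n^{3/2}h^{7/2}).$$
The second error term is at most a constant times the first.

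Replacing $\ell_i$ by $\ell$ changes the sum by a martingale with $n$ increments of size $h^3\sqrt n$. By Burkholder's inequality, conditionally on the path up to $t_0$, this is $O_\prec(nh^3)$. Finally,
$$\ell\,\psi'((n-i)\ell)=\psi((n-i+1)\ell)-\psi((n-i)\ell)+O(h^2),$$
and summation by parts gives (iii). ∎

### A.6 Proof of Lemma 5

Consider the contribution of the last $n'$ terms of $R_n$, where $n'\ell\asymp\tau$. It is a linear image of independent Laplace variables, so it is symmetric and log-concave. After the stated normalization, its covariance is a Riemann sum. For $\tau$ and $h/\tau$ small, this sum is close to a fixed multiple of the Gram matrix of the functions $r^m/m!$ on $[0,n'\ell/\tau]$. For exact monomials, only $h/\tau$ needs to be small. The eigenvalues of the covariance thus lie between two positive constants.

An isotropic log-concave density is bounded above, and is bounded below on the centred ball of radius $1/9$, by positive constants depending only on the dimension [15, Theorem 5.14]. For the upper bound take $n'=\lfloor\tau/2\ell\rfloor$, since adding the remaining independent terms cannot increase the supremum of the density. For the lower bound take $n'=n$. ∎

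### A.7 Proof of Proposition 3

Two integrations by parts give $\tilde k*y=\tilde k(0)J_0+\tilde k'(0)J_1+\tilde k''*J_1$. By (5) and $Q_t\prec th^2$, uniformly in $k$,
$$(k*s)_t\prec\|k\|_{C^2}\,\omega_t .\tag{16}$$
With (4), this bounds $\hat\mu_t(f)$.

Let $\Delta=H_1\circ W_t-H_1$. By (13),
$$\Delta=-\int_0^ts_r\,(Lg)\circ\Phi_r\,dr+O(Q_t).\tag{17}$$
Apply (16) pointwise to each derivative of this integral. For every $\epsilon'>0$, w.o.p. $\Delta/(d^{\epsilon'}\omega_t)$ lies in a fixed bounded family. Lemma 2(i) then gives $\hat\mu_0(\Delta)-\mu_1(\Delta)\prec d^{-1/2}\omega_t$.

Volume preservation gives $\mu_1(e^{-\Delta})=1$. Using $e^{-a}-1+a\le\frac12a^2(1+e^{-a})$ and a change of variables,
$$0\le\mu_1(\Delta)\le\tfrac12\mu_1(\Delta^2)+\tfrac12\mu_1(\Delta^2\circ W_t^{-1})\prec\omega_t^2 .$$
Therefore $H(W_tY_0)-H_0=d\,\hat\mu_0(\Delta)\prec\sqrt d\,\omega_t+d\,\omega_t^2$. At a zero of $y$, Lemma 4 gives $H(Y_t)\le H(\Gamma_{-s_t}Y_t)=H(W_tY_0)$. This proves (8).

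Now let $u=x^2/2$. Then $L^2g=-g$, $\kappa=-\sin$ and $k_{Lg}=-\cos$. For $k=\cos$, the equation $\tilde k+\tilde k*\kappa=k$ gives $\tilde k=1$. So (5) reads
$$(\cos*s)_t=J_0(t)+O_\prec\big(t(h^2+d^{-1/2})\big),$$
and (4) gives the formula for $\hat\mu_t(Lg)$.

With $a=(\sin*s)_t$, the integral in (17) equals $\big((\cos*s)_t\,Lg+ag\big)\circ\Phi_t$. Since $a^2\le tQ_t$,
$$H_1\circ\Gamma_a\circ W_t-H_1=-(\cos*s)_t\,(Lg)\circ\Phi_t+O(Q_t).$$
As $a\prec h$, the argument above applies with $\Gamma_a\circ W_t$ in place of $W_t$. It gives (8) without the $J_1$ terms. ∎
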